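# A finite-scale improvement of the PCRLB for radar tracking in clutter with geometry-dependent measurement uncertainty, with application to radar control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior Cramér–Rao lower bounds (PCRLBs) for tracking in clutter see a scan only through derivatives of its likelihood. They can therefore tend to zero while the error of the best tracker does not. For a target with linear Gaussian dynamics, we show that the PCRLB recursion remains a lower bound when the Fisher information of each scan is replaced by a smaller matrix, computed from a single-scan estimation problem at the scale of the process noise. This holds for any state-dependent detection probability, measurement function and error covariance, and for any feedback law of the radar. The new bound is never below the exact PCRLB and can exceed it by an arbitrarily large factor.

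We also prove tightness for a nearly constant velocity target with position measurements, bounded and slowly varying geometry dependence, and sufficiently light clutter. There the bound is within a constant factor of the minimum mean-square error, at every noise level and uniformly in time. With a suitable choice of scales, the factor tends to one as the noise, miss probability and clutter density vanish. Finally, an example shows that the improved PCRLB of Shi et al., which omits the information in the number of measurements, is not always a lower bound.

## I. Introduction

The PCRLB is the usual benchmark for the mean-square error (MSE) of a tracker. It is the van Trees inequality [2] applied to the target trajectory, and it obeys a Riccati recursion [3]. Measurement origin uncertainty enters this recursion through an information reduction factor (IRF) [4], [5]. Refined versions condition on the detection sequence [6], the numbers of measurements [7], the existence of target measurements [8], or the whole data record [9]. A state-dependent detection probability was treated in [10]. Shi et al. [1] also let the error covariance depend on the target-to-radar geometry, and used the resulting improved PCRLB (IPCRLB) to steer a bistatic receiver. In other settings, recent work applies the Cramér–Rao argument to batches of observations [11] or augments the van Trees inequality [12].

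These bounds rest on Fisher information, which measures how sharp the peaks of the likelihood are. In clutter, much of the error comes from choosing the wrong peak. Raising the signal-to-noise ratio (SNR) sharpens every peak without removing this error. The modified Riccati equation of [13] accounts for the effect, but it approximates the covariance of one filter and is not a lower bound.

This paper keeps the recursion used in [1] and changes the information fed into it. There are three contributions.

- For linear Gaussian dynamics, we derive a *finite-scale bound* (FSB) that needs no smoothness and holds under feedback. It dominates the exact PCRLB, and its conditioned versions dominate the corresponding conditioned PCRLBs (Theorem 1 and Corollary 1).
- We evaluate its single-scan term, and the exact Fisher information, without gating, truncation or a diagonal covariance (Proposition 2). This includes a term missing from the IPCRLB.
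- Under Assumptions 1 and 2 below, which specify position measurements of a nearly constant velocity target, we prove a matching upper bound for light clutter and slowly varying detection probability. The FSB is exact to first order when noise, misses and clutter are all small (Theorem 2).

Several ingredients are borrowed. Splitting a Gaussian covariance to obtain a product measure is the device of Bauerschmidt and Bodineau [14]. Lemma 1 is a form of a known comparison between optimal and linear estimation in Gaussian noise [15], [16]. Smoothed Fisher information appears in location estimation [17], and tracking bounds based on side information appear in [18]. What we add is the resulting recursion, its comparison with the PCRLBs, and its tightness.

Section II gives the model and Section III the bound. Section IV treats radar control, Section V gives three analytical case studies, and Section VI concludes. The appendices prove Theorem 2.

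## II. Geometry-dependent target measurement uncertainty

### A. Target and radar model

The target state follows
$$x_k=F_kx_{k-1}+w_k,\qquad w_k\sim\mathcal N(0,Q_k),\qquad x_0\sim\mathcal N(\bar x_0,P_0),$$
with independent noises and $P_0,Q_k\succ0$. The scan $Z_k$ depends on the target through $y_k=Gx_k$, where $G$ has full row rank. The choice $G=I$ is always allowed.

The radar state $a_k$ may be any measurable function of $Z^{k-1}=(Z_1,\dots,Z_{k-1})$. We call such a rule a *feedback law*. Every tracker, biased or not, has MSE matrix at least
$$M_k=E\operatorname{Cov}(x_k\mid Z^k).$$

### B. Measurement uncertainty

Measurements lie in a region $\Xi\subseteq\mathbb R^n$. The target produces at most one measurement, with intensity and miss probability
$$\nu(z|y,a)=P_d(y,a)\,\mathcal N\big(z;h(y,a),R(y,a)\big),\qquad b(y,a)=1-\int_\Xi\nu\,dz .$$
The functions $P_d$, $h$ and $R\succ0$ need only be measurable. This includes the bistatic model of [1] with its full covariance [1, (14)].

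Clutter is Poisson on $\Xi$ with density $\lambda>0$, independent of the target and across scans. Write $E_0$ for expectation under clutter alone. The Mecke formula [19] states that, for $\varphi\ge0$,
$$E_0\sum_{z\in Z}\varphi(z,Z)=\lambda\int E_0\,\varphi(z,Z\cup\{z\})\,dz.$$
It shows that the density of a scan relative to clutter alone is
$$g(Z|y,a)=b(y,a)+\frac1\lambda\sum_{z\in Z}\nu(z|y,a).\tag{1}$$

### C. The exact PCRLB

For matrices $K_j\succeq0$, consider
$$J_j=(Q_j+F_jJ_{j-1}^{-1}F_j^T)^{-1}+G^TK_jG,\qquad J_0=P_0^{-1}.\tag{2}$$
Let $Y=(y_1,\dots,y_k)$, $\Sigma=\operatorname{Cov}Y$ and $\Sigma_\perp=\operatorname{Cov}(x_k|Y)$. Let $L$ be the regression matrix of $x_k$ on $Y$. With $K=\operatorname{diag}(K_j)$,
$$J_k^{-1}=\mathcal B(K):=\Sigma_\perp+L(\Sigma^{-1}+K)^{-1}L^T.\tag{3}$$
Indeed, both sides are the Kalman covariance when $y_j$ is observed in Gaussian noise with information $K_j$. The map $\mathcal B$ is nonincreasing.

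The *exact PCRLB* $B_k^{\rm CR}$ takes $K_j=E\,\mathcal I(y_j,a_j)$, where $\mathcal I=E_0[\nabla g\nabla g^T/g]$ is the Fisher information of a scan.

**Remark 1.** Let $\Xi$ be bounded and let $m$ be the number of measurements. The chain rule for Fisher information gives
$$\mathcal I(y)=\sum_mP(m|y)\,\mathcal I(y\mid m)+\sum_m\frac{\nabla P(m|y)\nabla P(m|y)^T}{P(m|y)}.\tag{4}$$
The IPCRLB [1, (22)–(23)] keeps only the first sum. It equals $B_k^{\rm CR}$ when the miss probability is constant. Otherwise it can exceed $M_k$, as Section V-A shows. We therefore compare with $B_k^{\rm CR}$, which is the IPCRLB with this term restored. Among valid lower bounds, the larger is the better.

## III. A finite-scale bound accounting for radar measurement uncertainty

### A. Derivation of the FSB

For a single scan $Z$ taken from radar state $a$, define
$$\Omega(u,D,a)=E\operatorname{Cov}(y\mid Z)\qquad\text{when }y\sim\mathcal N(u,D).$$
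The posterior has a density, so $0\prec\Omega\preceq D$.

Call the scales $D_1,\dots,D_k\succ0$ *admissible* if $D=\operatorname{diag}(D_j)\preceq\Sigma$. We can then write
$$Y=U+V,\qquad U\sim\mathcal N(EY,\Sigma-D),\qquad V\sim\mathcal N(0,D),$$
where $U$ and $V$ are independent and the scans depend on them only through $Y$. Set
$$\Omega_j=E\,\Omega(U_j,D_j,a_j),\qquad K_j=\Omega_j^{-1}-D_j^{-1}.\tag{5}$$
The FSB is $B_k=J_k^{-1}$, computed from (2) with these $K_j$.

**Theorem 1.** *For the model of Section II, any feedback law and any admissible scales, the following hold.*

*(a) $M_k\succeq B_k$, and $GB_kG^T\succeq\Omega_k$.*

*(b) $B_k$ is nondecreasing in the scales.*

*(c) If $g$ is $C^1$ in $y$ and $E\operatorname{tr}\mathcal I(y_j,a_j)<\infty$ for $j\le k$, then $K_j\preceq E\,\mathcal I(y_j,a_j)$. Hence*
$$M_k\succeq B_k\succeq B_k^{\rm CR}.$$

*These statements remain true with any scan likelihood in place of (1).*

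**Lemma 1.** *Let $Y=U+V$ with independent Gaussian summands, $\operatorname{Cov}Y=\Sigma$, and $V\sim\mathcal N(0,D)$, $D\succ0$. Let the data $\mathcal Z$ be conditionally independent of $U$ given $Y$. Put $M=E\operatorname{Cov}(Y|\mathcal Z)$ and $\Omega=E\operatorname{Cov}(Y|\mathcal Z,U)$. If $\Omega\succ0$, then*
$$M^{-1}-\Sigma^{-1}\preceq\Omega^{-1}-D^{-1}.$$

*Proof.* Take $EY=0$. Put $A=D^{-1}-\Sigma^{-1}\succeq0$ and $\zeta=D^{-1}U-AY$. Direct computation gives $\operatorname{Cov}(\zeta,Y)=0$ and $\operatorname{Cov}\zeta=A$. Thus $\zeta$ is independent of $Y$, and hence of $(Y,\mathcal Z)$.

Let $\hat Y=E[Y|\mathcal Z]$ and $T=(M^{-1}+A)^{-1}$, which exists because $M\succeq\Omega\succ0$. The estimator $T(M^{-1}\hat Y+D^{-1}U)$ is a function of $(\mathcal Z,U)$. Its error is $T\{M^{-1}(\hat Y-Y)+\zeta\}$, with covariance $T(M^{-1}+A)T=T$. Therefore $\Omega\preceq T$, which is the claim. ∎

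*Proof of Theorem 1.* (a) Given $U$, the density of $(Y,Z^k)$ is
$$\prod_{j=1}^kp_j,\qquad p_j=\mathcal N(y_j;U_j,D_j)\,g(Z_j|y_j,a_j).$$
Each $a_j$ is fixed by the data. So, given $(U,Z^k)$, the $y_j$ are independent, with densities proportional to $p_j$. Also $y_j\sim\mathcal N(U_j,D_j)$ given $(U,Z^{j-1})$. It follows that
$$E\operatorname{Cov}(Y|U,Z^k)=\operatorname{diag}(\Omega_j).$$
Lemma 1 gives $E\operatorname{Cov}(Y|Z^k)\succeq(\Sigma^{-1}+K)^{-1}$. The residual $x_k-E[x_k|Y]$ is independent of $(Y,Z^k)$, so (3) gives $M_k\succeq B_k$. Finally, $\Sigma^{-1}+K\preceq\operatorname{diag}(\Omega_j^{-1})$. Inverting and taking the last block gives $GB_kG^T\succeq\Omega_k$.

(b) If $0\prec D_j'\preceq D_j$, split $V_j$ into independent Gaussian parts with covariances $D_j-D_j'$ and $D_j'$. Lemma 1, applied to $V_j$ with data $(U_j,a_j,Z_j)$, gives $K_j\preceq K_j'$.

(c) This is the van Trees argument for one scan. The score $s=\nabla\ln p_j=-D_j^{-1}V_j+\nabla\ln g$ is square integrable. Hence $(1+|y_j|)(p_j+|\nabla p_j|)$ is almost surely integrable in $y_j$. Integration by parts gives
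$$E[(y_j-\varphi)s^T\mid U,Z^k]=-I\tag{6}$$
for every function $\varphi$ of $(U,Z^k)$. Taking $\varphi=U_j$ shows that $V_j$ and $\nabla\ln g$ are orthogonal, so $Ess^T=D_j^{-1}+E\mathcal I$. Taking $\varphi$ to be the posterior mean and using the Cauchy–Schwarz inequality gives $\Omega_j^{-1}\preceq Ess^T$. ∎

The same argument improves the conditioned bounds. Let $\mathcal S$ be any function of the scans, which may first be augmented with detection or association labels. Put
$$K_j(\mathcal S)=E[\operatorname{Cov}(y_j|U,Z^k)\mid\mathcal S]^{-1}-D_j^{-1},\qquad K_j^{\rm CR}(\mathcal S)=E[-\nabla^2\ln g(Z_j|y_j,a_j)\mid\mathcal S].$$

**Corollary 1.** *We have $M_k\succeq E\,\mathcal B(K(\mathcal S))$. If $g$ is $C^2$ and $E[|\nabla\ln g|^2+\|\nabla^2g\|/g]<\infty$ at each scan, then $\mathcal B(K(\mathcal S))\succeq\mathcal B(K^{\rm CR}(\mathcal S))$ almost surely.*

*Proof.* Adding labels can only reduce $M_k$. Since $\zeta$ is independent of $(Y,Z^k)$, the proof of Lemma 1 applies with all expectations conditioned on $\mathcal S$. It shows that $\Sigma^{-1}+K(\mathcal S)\succ0$ and gives the first claim. Next, $\int\nabla^2p_j\,dy_j=0$ gives $E[ss^T|\mathcal S]=D_j^{-1}+K_j^{\rm CR}(\mathcal S)$. By (6) and the conditional Cauchy–Schwarz inequality, $K_j(\mathcal S)\preceq K_j^{\rm CR}(\mathcal S)$. ∎

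For the appropriate labels and $\mathcal S$, the matrix $E\,\mathcal B(K^{\rm CR}(\mathcal S))$ is the bound of [6], [7] or [8] before any gating approximation. For $\mathcal S=Z^k$ it is the bound of [9] applied to the trajectory.

Admissible scales can be written down directly. Let
$$u_k=E[y_k|y_{1:k-1}],\qquad S_k=\operatorname{Cov}(y_k|y_{1:k-1}),$$
$$\bar D_j=\tfrac12G\big(Q_j^{-1}+F_{j+1}^TQ_{j+1}^{-1}F_{j+1}\big)^{-1}G^T.$$

**Proposition 1.** *For every $\delta\in(0,1]$, the following scales are admissible:*
$$D_j=\delta\bar D_j\quad(j<k),\qquad D_k=\delta\bar D_k+(1-\delta)S_k.\tag{7}$$

*Proof.* Apply
$$|x_j-F_jx_{j-1}|_{Q_j^{-1}}^2\le2|x_j|_{Q_j^{-1}}^2+2|F_jx_{j-1}|_{Q_j^{-1}}^2$$
to the precision form of $x_{0:k}$. Inverting and applying $G$ gives $\Sigma\succeq\operatorname{diag}(\bar D_j)$. The Schur complement gives $\Sigma\succeq\operatorname{diag}(0,\dots,0,S_k)$. Take a convex combination. ∎

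Only the last scale depends on $k$. One pass of (2), with an extra update at each output time, therefore gives all the $B_k$.

### B. Evaluation without gating or truncation

Fix $a$ and omit it. For an intensity $\nu$ depending on a parameter, with $b=1-\int_\Xi\nu$, define
$$\mathcal L[\nu]=\int_0^\infty e^{-tb-\lambda\int_\Xi(1-e^{-t\nu/\lambda})dz}\left(\alpha_t\alpha_t^T+\frac1\lambda\int_\Xi\nabla\nu\nabla\nu^Te^{-t\nu/\lambda}dz\right)dt,\tag{8}$$
where $\alpha_t=\int_\Xi(1-e^{-t\nu/\lambda})\nabla\nu\,dz$ and gradients are taken in the parameter. Let $\nu_D(z|u)=\int\nu(z|y)\mathcal N(y;u,D)\,dy$.

**Proposition 2.** *We have $\Omega(u,D)=D-D\,\mathcal L[\nu_D]\,D$. If $P_d$, $h$ and $R$ are $C^1$, then also $\mathcal I(y)=\mathcal L[\nu]$.*

*Proof.* The marginal density $g_D(Z|u)$ has the form (1) with $\nu_D$ in place of $\nu$. Differentiating the Gaussian density gives $E[y|Z]-u=D\nabla g_D/g_D$. Hence $\Omega=D-D\,E_0[\nabla g_D\nabla g_D^T/g_D]\,D$.

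For either model, write $1/g=\int_0^\infty e^{-tg}dt$, noting that $\nabla g=0$ where $g=0$. By the Poisson Laplace functional, $E_0e^{-tg}$ is the exponential factor in (8). Weighting by $e^{-tg}$ turns the clutter into a Poisson process of intensity $\lambda e^{-t\nu/\lambda}$. Under this law, $\nabla g$ has mean $-\alpha_t$, and its covariance is the second term in parentheses in (8). ∎

Formula (8) needs only $n$-dimensional integrals inside one scalar integral. In [1], the term with $m$ measurements needs an $nm$-dimensional integral, and the sum over $m$ is truncated.

Suppose now that $\Xi=\mathbb R^n$. Split $\nabla\nu$ into its odd and even parts in $z-h(y)$, as in [1]. The odd part is $\nu H^TR^{-1}(z-h)$, where $H$ is the Jacobian of $h$. It contributes nothing to $\alpha_t$, and the cross terms in (8) vanish. Integrating over $t$ gives
$$\mathcal I(y)=q\big(P_d,\lambda|R|^{1/2}\big)\,H^TR^{-1}H+\mathcal I^{\rm ev}(y).\tag{9}$$
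Here $\mathcal I^{\rm ev}\succeq0$ is (8) with the even part of $\nabla\nu$, and $q$ is the IRF
$$q(p,\rho)=E\,\frac{p^2\xi_1^2\,\phi(\xi)}{\rho(1-p)+p\phi(\xi)+p\sum_{z\in\Pi_\rho}\phi(z)}.\tag{10}$$
In (10), $\xi$ has the standard normal density $\phi$, and $\Pi_\rho$ is an independent Poisson process of density $\rho$. By dominated convergence, $q(p,\rho)$ decreases from $p$ to $0$ as $\rho$ increases from $0$ to $\infty$. Equation (9) is the exact counterpart of [1, (34)].

### C. Tightness of the FSB

**Assumption 1.** The state $x_k=(y_k,v_k)$ consists of a position and a velocity in $\mathbb R^n$. In units where the sampling interval and acceleration intensity equal one,
$$F=\begin{pmatrix}I&I\\0&I\end{pmatrix},\qquad Q=\begin{pmatrix}I/3&I/2\\I/2&I\end{pmatrix}.$$
Also $h(y,a)=y$ and $\Xi=\mathbb R^n$. In this case $\bar D_j=I/48$.

**Assumption 2.** For some $\kappa\ge2$, $\sigma>0$ and $0\le\epsilon\le1-1/\kappa$,
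$$R=\sigma^2R_0(y,a),\qquad1-P_d=\epsilon f(y,a),\qquad\kappa^{-1}I\preceq R_0\preceq I,\qquad\kappa^{-1}\le f\le1.$$
The functions $R_0$ and $f$ are $C^1$ in $y$, with derivatives bounded by $\kappa/\tau$, where $\tau=1+\sigma$.

Put $\eta=\sigma^2+\epsilon+\lambda$. For $y\sim\mathcal N(u,S)$, let $\mu_0(u)=E[fy]/E[f]$ and define
$$\Phi(u,S,a)=\sigma^2\underbrace{E[R_0]}_{\Phi_1}+\epsilon\underbrace{E[f\,(y-\mu_0)(y-\mu_0)^T]}_{\Phi_2}+\lambda\underbrace{\gamma_n|S|^{1/2}S}_{\Phi_3},\tag{11}$$
$$\gamma_n=\frac1{2n}\iint\frac{\phi(z)\phi(z')}{\phi(z)+\phi(z')}\,|z-z'|^2\,dz\,dz'.$$
The three terms are the costs of measurement noise, a miss and one competing clutter point. In the plane, polar coordinates give $\gamma_2=4\pi\ln2+\pi^3/6$. Superscripts $p$ and $v$ denote position and velocity blocks.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and use the scales (7). The constants and $o(\cdot)$ terms below depend only on $n$, $\kappa$ and $P_0$. In particular, they are uniform in $k$, the geometry and the feedback law.*

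*(a) There are $\eta_0>0$ and $\Gamma<\infty$ such that, if $\lambda\tau^n\le\eta_0$ and $\tau\sup|\nabla P_d|\le\eta_0$, then for every $\sigma>0$ and $\delta\in(0,1]$,*
$$B_k\preceq M_k\preceq\Gamma B_k.$$

*(b) As $\sigma,\epsilon,\lambda,\delta\to0$ at arbitrary relative rates,*
$$B_k\preceq M_k\preceq(1+o(1))B_k,\qquad\operatorname{tr}M_k^p=E\operatorname{tr}\Phi(u_k,S_k,a_k)+o(\eta).$$

The theorem concerns the full MSE, including runs in which the track is lost. It is proved in Appendices A–C.

## IV. Application of the FSB to radar trajectory control

Theorem 1 holds in closed loop, so it limits what any controller can achieve. Suppose the radar states reachable at time $k$ lie in a finite set $\mathcal A_k$, as they do for the command library of [1]. By Theorem 1(a), every feedback law satisfies
$$\operatorname{tr}GM_kG^T\ge E\min_{a\in\mathcal A_k}\operatorname{tr}\Omega(U_k,D_k,a).$$
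The right side does not depend on the law, because $U_k\sim\mathcal N(Ey_k,\operatorname{Cov}y_k-D_k)$.

The same single-scan quantity gives an online cost. With $\hat u_k=E[y_k|Z^{k-1}]$, choose among the available radar states
$$a_k\in\arg\min_a\operatorname{tr}\Omega(\hat u_k,S_k,a).\tag{12}$$

**Corollary 2.** *Let Assumptions 1 and 2 hold and let $\eta\to0$. For every feedback law, uniformly in $k$,*
$$\operatorname{tr}M_k^p=(1+o(1))\,E\operatorname{tr}\Omega(\hat u_k,S_k,a_k).$$
*If the sets of available radar states are finite and fixed in advance, then (12) attains the least position MSE over all feedback laws, up to a factor $1+o(1)$.*

The proof is in Appendix C. Under manoeuvre constraints the first statement still identifies the running cost, but we do not claim that a myopic rule is optimal.

## V. Case studies and discussion

### A. Case 1: the IPCRLB can exceed the minimum MSE

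We use the detection model of [1] with the scalar state $x=\ln\Psi$, where $\Psi$ is the SNR. Take
$$P_d=P_{\rm FA}^{1/(1+\Psi)},\qquad P_{\rm FA}=e^{-12},\qquad R=I_3/\Psi,\qquad\bar m=\lambda|\Xi|=10^{-3}.$$
Let $h$ be linear with $|H|^2\le1/5$, and let $x_1\sim\mathcal N(\ln5,P)$. We compute in the limit $\Xi\uparrow\mathbb R^3$ with $\bar m$ fixed. The inequalities below are strict, so they also hold for a large bounded $\Xi$.

Let $d$ be the probability of a target detection given $m$. Revealing whether the target was detected, and its measurement, can only increase Fisher information. Hence
$$\mathcal I(x\mid m)\le\frac{d'^2}{d(1-d)}+d\left(H^TR^{-1}H+\tfrac32\right).$$
The log-odds of $d$ and $P_d$ differ by a constant, so $d'=d(1-d)P_d'/\{P_d(1-P_d)\}$. Moreover, $\sum_{m\ge1}P(m|x)(1-d)\le\bar m(1-P_d)$ and $\sum_mP(m|x)d=P_d$. The first sum in (4) is therefore at most
$$\frac{\bar m\,P_d'^2}{P_d^2(1-P_d)}+P_d\left(H^TR^{-1}H+\tfrac32\right).$$
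At $x=\ln5$ we have $P_d=e^{-2}$ and $P_d'=\frac53e^{-2}$, so this is below $0.342$. The expression is continuous with at most exponential growth. For small $P$, the IPCRLB is thus at least $(P^{-1}+0.35)^{-1}\ge P-0.35P^2$.

Gaussian integration by parts gives $\operatorname{Cov}(x_1,m)=P\,E[P_d']$. The best linear estimator based on $m$ alone therefore has MSE
$$P-P^2\,\frac{(E P_d')^2}{\bar m+EP_d\,(1-EP_d)}<P-0.43P^2$$
for small $P$. This is below the IPCRLB.

### B. Case 2: comparison with earlier bounds

Let Assumption 1 hold with constant $P_d$ and $R$. Then $\nu_D=P_d\,\mathcal N(z;u,R+D)$. Put $q_D=q(P_d,\lambda|R+D|^{1/2})$. Proposition 2 and (9) give $\Omega=D-q_DD(R+D)^{-1}D$, so
$$K_j^{-1}=\frac R{q_{D_j}}+\Big(\frac1{q_{D_j}}-1\Big)D_j,\qquad\text{whereas}\qquad\mathcal I^{-1}=\frac R{q_0}.\tag{13}$$
The FSB thus uses the same IRF table as the PCRLB, at a larger argument, and has an extra term that survives as $R\to0$.

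Take $P_d=1$ and let $R\to0$ with $\lambda$ fixed. The position PCRLB is at most $R/q_0\to0$. The bounds of [6] and [8] also tend to zero, since the detection sequence is deterministic. By (13), the FSB has a positive definite limit.

If we then let $\lambda\to\infty$, that limit tends to the prior covariance, whose position block is of order $k^3$. The bound obtained by revealing all earlier positions is at most $S_k$, which is bounded in $k$. The FSB can therefore exceed all of these bounds simultaneously by an arbitrarily large factor.

### C. Case 3: a Swerling I target at high SNR

Let Assumption 1 hold, with SNR $\Psi=\vartheta\Psi_0(y,a)$. Suppose $\Psi_0$ is $C^1$, $1\le\Psi_0\le\kappa$ and $|\nabla\Psi_0|\le\kappa/2$. Following [1], take
$$R=I/\Psi,\qquad P_d=P_{\rm FA}^{1/(1+\Psi)},\qquad\lambda=\lambda_*P_{\rm FA},$$
with $\lambda_*$ fixed. Put $\sigma^2=1/\vartheta$ and $\epsilon=1-P_{\rm FA}^{1/(1+\vartheta)}$. For $\vartheta\ge1$, Assumption 2 holds at every threshold with $\epsilon\le1-1/\kappa$. At all such thresholds, (9) and (10) show that the position PCRLB is $O(1/\vartheta)$.

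The FSB is of larger order as $\vartheta\to\infty$, whatever the threshold.

- If $P_{\rm FA}\le\vartheta^{-1/2}$, then $\epsilon\ge c\ln\vartheta/\vartheta$. Lemma 2(i) gives $\Omega_k\succeq c(\ln\vartheta/\vartheta)I$.
- Otherwise $\lambda\ge\lambda_*\vartheta^{-1/2}$. Extra clutter can be simulated, so $\Omega$ is nondecreasing in $\lambda$. Lemma 2(ii) at density $\lambda_*\vartheta^{-1/2}$ gives $\Omega_k\succeq c\vartheta^{-1/2}I$.

By Theorem 2(b), the choice $P_{\rm FA}=1/\vartheta$ attains the order $\ln\vartheta/\vartheta$. The best position MSE is therefore $\Theta(\ln\vartheta/\vartheta)$, and the PCRLB misses the logarithm.

## VI. Conclusion

For linear Gaussian dynamics, the Fisher information in the PCRLB recursion can be replaced by the single-scan quantity (5). The resulting bound holds for arbitrary geometry dependence and feedback, and it dominates the exact PCRLB.

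Tightness was proved only in the setting of Theorem 2. It remains open for dense clutter and for the full range–Doppler–angle measurement. The constants in that theorem are not optimized, and the trackers in its proof are not intended for implementation. We make no comparison with Weiss–Weinstein or Ziv–Zakai bounds.

## Appendix A. Analysis of a single scan

Assumptions 1 and 2 hold in all appendices. Positive constants $c,C$ depend only on $n,\kappa,P_0$ and may change from line to line. The constant $C_p$ may also depend on $p$, and $\|\cdot\|_p$ is the $L^p$ norm.

In this appendix $cI\preceq S\preceq CI$, and $\phi_S$ is the $\mathcal N(0,S)$ density. Each $\Phi_i$ in (11) lies between $cI$ and $CI$, and $|\mu_0(u)-u|\le C$. Differentiating the Gaussian density shows that $\mu_0$ and the $\Phi_i$ are $C$-Lipschitz in $(u,S)$. A change of variables gives
$$\Phi_3=\frac12\iint\frac{\phi_S(z)\phi_S(z')}{\phi_S(z)+\phi_S(z')}(z-z')(z-z')^T\,dz\,dz'.\tag{A-1}$$

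**Lemma 2.** *(i) $\Omega(u,S,a)\succeq\epsilon\Phi_2$. (ii) As $\eta\to0$, $\Omega(u,S,a)\succeq\Phi(u,S,a)-o(\eta)I$ uniformly.*

*Proof.* Write $\nu=\nu_S(z|u)$ and $g=g_S(Z|u)$. Let $\mu(z)$ and $\Upsilon(z)$ be the mean and covariance of $y$ given that the target produced $z$. Primes denote values at $z'$.

The posterior is a mixture of a miss component and one component of weight $\nu/(\lambda g)$ for each $z\in Z$. A mixture with weights $\pi_i$, means $\mu_i$ and covariances $\Upsilon_i$ has covariance
$$\sum_i\pi_i\Upsilon_i+\tfrac12\sum_{i,j}\pi_i\pi_j(\mu_i-\mu_j)(\mu_i-\mu_j)^T.$$
Drop the pairs involving the miss component, multiply by $g$, and take $E_0$ using the Mecke formula. The pair term contains $E_0[1/\{g+(\nu+\nu')/\lambda\}]$. Since $E_0g=1$, Jensen's inequality gives
$$\Omega\succeq\epsilon\Phi_2+\int\nu\Upsilon\,dz+\frac\lambda2\iint\frac{\nu\nu'}{\lambda+\nu+\nu'}(\mu-\mu')(\mu-\mu')^Tdz\,dz'.\tag{A-2}$$
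This proves (i).

Suppose (ii) fails along a sequence of models and unit test vectors with $\eta\to0$. Translate so that $u=0$. By the Arzelà–Ascoli theorem, pass to a subsequence on which the vectors converge, $S\to S_*$, and $R_0\to R_*$ locally uniformly.

Substitute $y=z-\sigma t$ and use dominated convergence in $t$. For each $z$,
$$\nu\to\phi_{S_*}(z),\qquad\mu(z)\to z,\qquad\Upsilon(z)/\sigma^2\to R_*(z).$$
Divide the last two terms of (A-2) by $\sigma^2$ and $\lambda$ respectively. By Fatou's lemma and (A-1), the lower limits of their quadratic forms are at least the limits for $\Phi_1$ and $\Phi_3$. This is a contradiction. ∎

**Lemma 3.** *Let $(u,\hat u,a)$ be random. Given them, let $y\sim\mathcal N(u,S)$ and let $Z$ be a scan of $y$. Suppose $\|\hat u-u\|_p\le C_p$ for all $p$, and $\eta\le1$. Then some estimator based on $(\hat u,a,Z)$ has MSE at most $C\eta$. If $\eta\to0$ and $\|\hat u-u\|_2\to0$, its MSE is at most $E\operatorname{tr}\Phi(u,S,a)+o(\eta)$.*

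*Proof.* Use a gate of radius $r=\eta^{-1/(4n+4)}$ about $\hat u$. If it is empty, output $\mu_0(\hat u)$. Otherwise average its points with weights proportional to $\phi_S(z-\hat u)$. We bound the MSE on four events.

1. *A miss, and no clutter in the gate.* The contribution is at most $\epsilon E[\operatorname{tr}\Phi_2+C|\hat u-u|^2]$.

2. *Only the target measurement is in the gate.* The contribution is at most $\sigma^2E\operatorname{tr}\Phi_1$.

3. *The target measurement $z$ and one clutter point are in the gate.* Define
$$\Theta_S(t)=\int\Big(\frac{\phi_S(t')}{\phi_S(t)+\phi_S(t')}\Big)^2|t-t'|^2dt'.$$
By Minkowski's inequality, the contribution is at most
$$\lambda\Big(\sqrt{E\Theta_S(z-\hat u)}+C\sigma r^{n/2}\Big)^2,$$
and $\sigma r^{n/2}\le\eta^{3/8}$. Splitting the integral at $|S^{-1/2}t'|=2|S^{-1/2}t|$ shows that $\Theta_S(t)\le C(1+|t|)^{n+2}$. So the contribution is at most $C\lambda$. The function $\Theta$ is jointly continuous, and symmetrization gives $\int\Theta_S\phi_S=\operatorname{tr}\Phi_3$. In the stated limit, $(z-\hat u)-(y-u)\to0$ in $L^2$. Uniform integrability then gives $E\Theta_S(z-\hat u)=\operatorname{tr}\Phi_3+o(1)$.

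4. *All other outcomes.* These require a miss together with clutter in the gate, two clutter points in the gate, or a target measurement outside it. The last has probability at most $Cr^{-8n-8}=C\eta^2$, so the total is at most $C\eta^2r^{2n}$. The error has $L^8$ norm at most $Cr$. By Hölder's inequality, the contribution is at most $Cr^{2+3n/2}\eta^{3/2}=C\eta^{1+n/(8n+8)}$.

Adding the four contributions proves both claims. ∎

## Appendix B. Tracking error uniformly in time

Let $\hat x_k=(\hat y_k,\hat v_k)=E[x_k|Z^k]$.

**Lemma 4.** *There is $\eta_1>0$ such that $\lambda\tau^n\le\eta_1$ implies $\|(|x_k-\hat x_k|-C\tau)_+\|_p\le C_p$ for all $k$ and $p\ge1$.*

*Proof.* We construct a tracker and count the false tracks that could mislead it.

*The tracker.* A candidate consists of a path $x'_{0:k}$ and, for each scan, either a miss or a point $z_j'\in Z_j$. Its costs are $\chi_0=\alpha|x_0'-\bar x_0|^2$ and
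$$\chi_j=\alpha|x_j'-Fx_{j-1}'|^2+\begin{cases}1&\text{for a miss,}\\ \alpha|z_j'-y_j'|^2/\tau^2&\text{otherwise.}\end{cases}$$
For the true candidate, $P_d\ge1/\kappa$ gives
$$E[e^{\chi_j}\mid\text{past}]\le e-(e-1)/\kappa+o(1)\qquad(\alpha\to0).$$
We can therefore fix $\alpha>0$, $\beta\in(0,\frac12)$ and $\rho<1$ with $E[e^{\chi_j-1+2\beta}\mid\text{past}]\le\rho$ for all $j\ge0$.

Give each candidate the score
$$\max_{0\le l\le k+1}\ \sum_{j=k-l+1}^k(\chi_j-1+2\beta).$$
The true score $W$ satisfies $Ee^W\le1/(1-\rho)$. Select a candidate whose score is within one of the infimum. This can be done measurably by enumerating candidates with rational paths. Its score is at most $W+1$. Put $\Delta_j=x_j-x_j'$.

*Shared detections force a small error.* Fix an integer $l\ge\max(\sqrt\tau,4/\beta)$ and suppose $W+1\le\beta l$. Both candidates then have total cost at most $(1-\beta)l$ over the last $\min(l,k+1)$ indices. By the Cauchy–Schwarz inequality,
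$$\sum_j|\Delta_j-F\Delta_{j-1}|\le Cl$$
over those indices, where $\Delta_{-1}=0$. Also $\|F^{\pm s}\|\le1+s$. If $l>k$, these facts give $|\Delta_k|\le Cl^2$.

If $l\le k$, the selected candidate uses at least $\beta l$ measurements from the last $l$ scans. Suppose at least $\beta l/2$ of them come from the target. Over those scans, $\Delta_j^p$ has root mean square at most $C\tau\le Cl^2$. Moreover,
$$|\Delta_j^p-\Delta_k^p+(k-j)\Delta_k^v|\le Cl^2.$$
Any set of at least $\beta l/2\ge2$ distinct integers has variance at least $cl^2$. Hence $|\Delta_k^v|\le Cl$ and $|\Delta_k^p|\le Cl^2$. In both cases, $|\Delta_k|\le C_1l^2$ for a fixed constant $C_1$.

*False tracks are unlikely.* Consider the event
$$\{W+1\le\beta l,\quad C_1l^2<|\Delta_k|\le C_1(l+1)^2\}.$$
On it, $l\le k$, and the selected candidate uses clutter on a set $\mathcal T$ of at least $\beta l/2$ of the last $l$ scans. Round its states on these $l$ scans to $\tilde x_j\in\mathbb Z^{2n}$. Then
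$$|\tilde x_k-x_k|\le Cl^2,\qquad\sum|\tilde x_j-F\tilde x_{j-1}|^2\le Cl,\qquad\sum_{j\in\mathcal T}|z_j'-G\tilde x_j|^2/\tau^2\le Cl.$$
The rounded path is determined by $\tilde x_k$ and its integer increments $\tilde x_j-F\tilde x_{j-1}$. Since $\sum_{w\in\mathbb Z^{2n}}e^{-|w|^2}<\infty$, there are at most $e^{Cl}$ choices of path and $\mathcal T$ for a given $x_k$.

Clutter is independent of $x_k$. For each choice, the expected number of clutter tuples satisfying the third inequality is at most
$$e^{Cl}\Big(\lambda\int e^{-|z|^2/\tau^2}dz\Big)^{|\mathcal T|}=e^{Cl}(\pi^{n/2}\lambda\tau^n)^{|\mathcal T|}.$$
For small $\eta_1$, the event thus has probability at most $e^{-l}$.

*Conclusion.* Add $P(W+1>\beta l)\le Ce^{-\beta l}$ and sum over $l$. This gives $\|(|\Delta_k|-C\tau)_+\|_p\le C_p$. Finally, $|x_k-\hat x_k|\le|\Delta_k|+E[|\Delta_k|\mid Z^k]$, and conditional expectation is a contraction on $L^p$. ∎

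**Lemma 5.** *Put $N=\lceil\sqrt\tau\rceil$ and $N_k=\min(k,N)$. Under the conditions of Theorem 2(a), with $\eta_0$ small enough, $M_k\preceq C\operatorname{diag}(N_k^3I,N_kI)$.*

*Proof.* For $k<2N$ the prior covariance satisfies the claim. For larger $k$ we average pseudo-measurements.

Let $d_j=\hat u_j-y_j$. By Lemma 4, there is a constant $C_2$, independent of $\eta_0\le\eta_1$, with
$$\|d_j\mathbf 1\{|d_j|>C_2\tau\}\|_2\le C.$$
For a constant $r>C_2$, let $\psi(t)=t$ if $|t|\le r\tau$, and $\psi(t)=(2r\tau-|t|)_+\,t/|t|$ otherwise. This function is odd and 1-Lipschitz. Define
$$\tilde z_j=\hat u_j+\frac1{P_d(\hat u_j,a_j)}\sum_{z\in Z_j}\psi(z-\hat u_j).$$

Condition on $(x_{0:j},Z^{j-1})$. Let $\xi$ be the measurement noise and $\varrho=P_d(y_j,a_j)/P_d(\hat u_j,a_j)\le\kappa$. Clutter contributes zero mean and $E\psi(\xi)=0$. So $\tilde z_j-y_j$ has conditional mean
$$b_j=(1-\varrho)d_j+\varrho\,E[\psi(\xi-d_j)-\psi(\xi)+d_j].$$
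Always $|b_j|\le3\kappa|d_j|$. The bracket vanishes when $|\xi|\le r\tau-|d_j|$. Hence, if $|d_j|\le C_2\tau$,
$$|b_j|\le\Big(\kappa C_2\eta_0+\frac{2\kappa n}{(r-C_2)^2}\Big)|d_j|\le\frac{|d_j|}8$$
for $r$ large and $\eta_0$ small. Thus $\|b_j\|_2\le\|d_j\|_2/8+C$. The remainders $\tilde z_j-y_j-b_j$ are martingale differences with second moments at most $C(\tau^2+\lambda\tau^{n+2})\le C\tau^2$.

Put $\mathcal E_k=\|y_k-\hat y_k\|_2+N\|v_k-\hat v_k\|_2$, so that $\|d_j\|_2\le\mathcal E_{j-1}+C$. Average $\tilde z_j$ over the last $N$ scans and over the $N$ scans before them. On these scans, $\|y_j-y_k+(k-j)v_k\|_2\le CN^{3/2}$. Also $\tau/\sqrt N\le N^{3/2}$. The two averages therefore estimate $y_k-\frac{N-1}2v_k$ and $y_k-\frac{3N-1}2v_k$, each with $L^2$ error at most
$$CN^{3/2}+\tfrac18\max_{j<k}\mathcal E_j.$$
Solving for $y_k$ and $Nv_k$ at most doubles this error in each. The posterior mean does at least as well, so
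$$\mathcal E_k\le CN^{3/2}+\tfrac12\max_{j<k}\mathcal E_j.$$
Induction gives $\mathcal E_k\le CN^{3/2}$. ∎

## Appendix C. Proofs of Theorem 2 and Corollary 2

*Preliminaries.* Let $\bar v_k=E[v_k|y_{1:k}]$. For $k\ge2$, Gaussian conditioning gives $u_k=y_{k-1}+\bar v_{k-1}$ and
$$\bar v_k=\big(I+\tfrac16S_k^{-1}\big)(y_k-y_{k-1})-\tfrac16S_k^{-1}\bar v_{k-1},\qquad S_{k+1}=\tfrac23I-\tfrac1{36}S_k^{-1}.\tag{C-1}$$
The process noise gives $S_k\succeq I/3$. Hence $I/48\preceq D_k\preceq S_k\preceq CI$. Since scans depend only on positions, $y_k\sim\mathcal N(u_k,S_k)$ given $(y_{1:k-1},Z^{k-1})$.

Removing clutter can only decrease $\Omega$. The Fisher information of a clutter-free scan is
$$\frac{\nabla P_d\nabla P_d^T}{P_d(1-P_d)}+P_d\Big(\sigma^{-2}R_0^{-1}+\tfrac12\big[\operatorname{tr}(R_0^{-1}\partial_iR_0\,R_0^{-1}\partial_lR_0)\big]_{i,l}\Big),$$
with the first term absent if $\epsilon=0$. By Assumption 2 this is at most $C\sigma^{-2}I$. The argument of Theorem 1(c) therefore gives, at every scale,
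$$K_j\preceq C\sigma^{-2}I.\tag{C-2}$$

*Part (a) for $\sigma\ge1$.* By (2), $x^TJ_kx$ is the minimum of
$$x_0^TP_0^{-1}x_0+\sum_j|x_j-Fx_{j-1}|_{Q^{-1}}^2+\sum_jy_j^TK_jy_j$$
over paths ending at $x=(y,v)$. Take the path that is zero up to time $k-N_k$ and then follows the cubic joining the state $(0,0)$ to $(y,v)$.

Its positions are at most $C(|y|+N_k|v|)$, and its acceleration is at most $C(|y|+N_k|v|)/N_k^2$. By (C-2) and $N_k^4\le C\sigma^2$, its cost is at most $C(|y|^2/N_k^3+|v|^2/N_k)$. Hence $B_k\succeq c\operatorname{diag}(N_k^3I,N_kI)$, and Lemma 5 gives the claim.

*Part (a) for $\sigma<1$.* Lemma 4 bounds all moments of $x_k-\hat x_k$ and of $\hat u_k-u_k$. Using Lemma 3 when $\eta\le1$, we obtain
$$M_k\preceq C\operatorname{diag}(\eta I,I).\tag{C-3}$$
By (C-2), $\Omega_k\succeq c\sigma^2I$. By Lemma 2(i), $\Omega_k\succeq c\epsilon I$. If $\lambda\ge\max(\sigma^2,\epsilon)$, then $\eta\le3\eta_0$, and Lemma 2(ii) gives $\Omega_k\succeq c\eta I$ once $\eta_0$ is small. Thus $\Omega_k\succeq c\eta I$ in all cases. Since $J_k\preceq Q^{-1}+G^T\Omega_k^{-1}G$,
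$$B_k\succeq c\operatorname{diag}(\eta I,I).\tag{C-4}$$
Together, (C-3) and (C-4) prove (a).

*Part (b).* The conditions of (a) hold for small $\eta$, because $\tau|\nabla P_d|\le\kappa\epsilon$. Put $t_k=\|\bar v_k-E[\bar v_k|Z^k]\|_2$. By (C-1) and (C-3),
$$t_1\le C\sqrt\eta,\qquad t_k\le C\sqrt\eta+\tfrac12t_{k-1}.$$
So $t_k\le C\sqrt\eta$ and $\|\hat u_k-u_k\|_2\le C\sqrt\eta$ for all $k$. Lemma 3 now gives
$$\operatorname{tr}M_k^p\le E\operatorname{tr}\Phi(u_k,S_k,a_k)+o(\eta).$$

For the reverse inequality, $V_k$ is independent of $(U_k,u_k)$, and $y_k-u_k=V_k+(U_k-u_k)$. Hence $U_k-u_k$ has mean zero and covariance $S_k-D_k\preceq C\delta I$. Theorem 1(a), Lemma 2(ii) and the Lipschitz property of the $\Phi_i$ give
$$\operatorname{tr}B_k^p\ge\operatorname{tr}\Omega_k\ge E\operatorname{tr}\Phi(u_k,S_k,a_k)-C\sqrt\delta\,\eta-o(\eta).$$
This proves the expansion and shows that $\operatorname{tr}(M_k^p-B_k^p)=o(\eta)$.

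For the velocity, $\operatorname{tr}M_k^v=\operatorname{tr}\Sigma_\perp^v+t_k^2$, while $B_k^v\succeq\Sigma_\perp^v$ by (3). So $\operatorname{tr}(M_k^v-B_k^v)\le C\eta$. A positive semidefinite matrix with two diagonal blocks is at most twice its block diagonal. By (C-4),
$$M_k-B_k\preceq o(1)\operatorname{diag}(\eta I,I)\preceq o(1)B_k.\qquad∎$$

*Proof of Corollary 2.* Lemma 2(ii), and Lemma 3 with $\hat u=u$, give $\operatorname{tr}\Omega=\operatorname{tr}\Phi+o(\eta)$ uniformly. Since $\|\hat u_k-u_k\|_2\le C\sqrt\eta$ and $\operatorname{tr}\Phi\ge c\eta$, Theorem 2(b) gives the first claim.

If the available sets $\mathcal A_k$ are fixed, the same estimates show that (12) has position MSE
$$E\min_{a\in\mathcal A_k}\operatorname{tr}\Phi(u_k,S_k,a)+o(\eta).$$
The distribution of $u_k$ does not depend on the feedback law. By Theorem 2(b), no law improves on this by more than $o(\eta)$. ∎

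## References

[1] Y. Shi, Y. Zhang, L. Fu, D. Peng, Q. Lu, J. W. Choi, and A. Farina, "Improved PCRLB for radar tracking in clutter with geometry-dependent target measurement uncertainty and application to radar trajectory control," arXiv:2410.05883, 2024.

[2] H. L. Van Trees, *Detection, Estimation, and Modulation Theory, Part I*. Wiley, 1968.

[3] P. Tichavský, C. H. Muravchik, and A. Nehorai, "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," *IEEE Trans. Signal Process.*, vol. 46, 1998.

[4] R. Niu, P. Willett, and Y. Bar-Shalom, "Matrix CRLB scaling due to measurements of uncertain origin," *IEEE Trans. Signal Process.*, vol. 49, 2001.

[5] X. Zhang, P. Willett, and Y. Bar-Shalom, "Dynamic Cramér–Rao bound for target tracking in clutter," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 41, 2005.

[6] A. Farina, B. Ristic, and L. Timmoneri, "Cramér–Rao bound for nonlinear filtering with $P_d<1$ and its application to target tracking," *IEEE Trans. Signal Process.*, vol. 50, 2002.

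[7] M. L. Hernandez, A. Farina, and B. Ristic, "PCRLB for tracking in cluttered environments: measurement sequence conditioning approach," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 42, 2006.

[8] H. Meng, M. L. Hernandez, Y. Liu, and X. Wang, "Computationally efficient PCRLB for tracking in cluttered environments: measurement existence conditioning approach," *IET Signal Process.*, vol. 3, 2009.

[9] L. Bacharach, C. Fritsche, U. Orguner, and E. Chaumette, "Some results on tighter Bayesian lower bounds on the mean-square error," arXiv:1907.09509, 2019.

[10] J. Yan, H. Liu, W. Pu, and Z. Bao, "Exact Fisher information matrix with state dependent probability of detection," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 53, 2017.

[11] I. Banerjee and I. Gurvich, "Goggin's corrected Kalman filter: guarantees and filtering regimes," arXiv:2502.14053, 2025.

[12] E. H. Young, "The augmented van Trees inequality," arXiv:2603.04686, 2026.

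[13] T. Fortmann, Y. Bar-Shalom, M. Scheffe, and S. Gelfand, "Detection thresholds for tracking in clutter: a connection between estimation and signal processing," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[14] R. Bauerschmidt and T. Bodineau, "A very simple proof of the LSI for high temperature spin systems," *J. Funct. Anal.*, vol. 276, 2019; arXiv:1712.03676.

[15] R. Bustin, M. Payaró, D. P. Palomar, and S. Shamai, "On MMSE crossing properties and implications in parallel vector Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[16] G. Reeves, H. D. Pfister, and A. Dytso, "Mutual information as a function of matrix SNR for linear Gaussian channels," in *Proc. IEEE ISIT*, 2018.

[17] S. Gupta, J. C. H. Lee, E. Price, and P. Valiant, "Finite-sample maximum likelihood estimation of location," in *Proc. NeurIPS*, 2022.

[18] F. E. Daum, "Bounds on performance for multiple target tracking," *IEEE Trans. Autom. Control*, vol. 35, 1990.

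[19] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.
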